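# Interaction Identification with One Covariate at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction pursuit finds the variables involved in interactions by correlating each squared covariate with the squared response. A joint regression then decides which variable interacts with which. We ask whether joint information is needed at all: do the bivariate distributions of $(X_j,Y)$ determine the interacting pairs? For i.i.d. covariates, the answer is yes for every interaction graph and almost all coefficients, precisely when $X_j^2$ is nondegenerate. For nonnormal covariates, the coefficients are then determined up to sign changes of the variables. For normal covariates, we find all compatible models. A bipartite component without main effects has exactly $2^{\nu-1}$ versions, where $\nu$ is its matching number, and the true graph is the smallest compatible one. Known correlation typically removes this ambiguity. For nonnormal covariates with infinite support, we recover the pairs from a fixed number of summary statistics per covariate. For symmetric laws and fixed sparsity, the required sample size is minimax optimal when no two covariates are observed together.

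*Running title*: Interactions from Marginals

## 1 Introduction

Marginal statistics are attractive in large studies because they are cheap to compute and easy to share. Sometimes nothing else is available, as when different covariates have been measured on different subjects. Such statistics can show that a variable takes part in an interaction, since the conditional variance of the response then changes with that variable. This underlies variance prioritization in genetics (Paré et al., 2010). Related ideas drive the screening step of Jiang and Liu (2014), the interaction pursuit (IP) of Fan, Kong, Li and Lv (2016), and its multi-response version (Kong et al., 2017).

In all of these methods the marginal step returns variables. Pairs are found afterwards from joint observations. Procedures that search for pairs directly also use joint observations (Hao and Zhang, 2014; Thanei et al., 2018; Yu et al., 2019). This looks unavoidable, because the partner of $X_j$ has been integrated out of the distribution of $(X_j,Y)$. We show that it can usually be avoided.

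We work with the model of Fan et al. (2016),
$$
Y=\beta_0+f_\theta(\mathbf x)+\varepsilon,\qquad f_\theta(\mathbf x)=\sum_{j=1}^p\beta_jX_j+\sum_{k<\ell}\gamma_{k\ell}X_kX_\ell=\beta^T\mathbf x+\tfrac12\mathbf x^T\Gamma\mathbf x. \tag{1}
$$
Here $\theta=(\beta,\Gamma)$, and $\Gamma$ is symmetric with zero diagonal. The error is independent of $\mathbf x$, has mean zero and finite moments of all orders, and is otherwise unspecified. Let $\mathcal I=\{(k,\ell):k<\ell,\ \gamma_{k\ell}\ne0\}$, and let $\mathcal A$ be the set of variables appearing in $\mathcal I$. The screening step of IP targets $\mathcal A$. Our question is whether the $p$ distributions of $(X_j,Y)$ determine $\mathcal I$.

Learning from one attribute per example was introduced by Ben-David and Dichterman (1998) and studied for linear threshold functions by Goldberg (2001). The closest earlier idea is that of Guo, Wildberger and Schölkopf (2024), who observed that higher moments of a residual reveal the partial derivative with respect to an unobserved covariate. That covariate is specified in advance, so no pairing problem arises. Andoni et al. (2014) learn sparse polynomials by correlating orthogonal polynomials with the squared response, using joint observations. Šola, Shen and Bühlmann (2026) identify interactions from data on the coordinate axes, where the other covariates are held fixed rather than unobserved.

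For normal covariates, our question amounts to recovering $\Gamma$ from its eigenvalues and the absolute values of its eigenvector entries. Such data, known as eigenvalues and angles, do not determine unweighted graphs, or even trees (Cvetković et al., 1997). De Castro et al. (2017) treat a complementary problem in which the eigenspaces are known in full. To our knowledge, neither the statistical question nor this inverse problem for an arbitrary zero pattern has been settled.

We make three contributions. First, we show that $\mathrm{var}(X_j^2)>0$, a regularity condition of IP, is the exact condition for generic identification of the pairs with i.i.d. covariates. Neither heredity nor sparsity is assumed, for the true model or for its competitors. Second, we solve the normal case for every graph and show that it is exceptional. Third, we give an explicit procedure and determine the power of $Y$ and the sample size that pairing requires.

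Section 2 presents the identification results and Section 3 the procedure. Section 4 gives examples, and Section 5 discusses limitations. Proofs and technical lemmas are in the Appendices.

## 2 Identification from marginal distributions

### 2.1 Marginal utilities of higher order

Except in Theorem 3, we assume the following.

**Condition 1.** The covariates are i.i.d. from a law $\mu$ with mean zero, variance one, and finite moments of all orders.

Write $\kappa_k$ for the cumulants of $\mu$. If $\mu$ has more than $k$ support points, let $h_k$ be its orthogonal polynomial of degree $k$, scaled so that $E\{h_k(X_1)X_1^k\}=1$. Define
$$
\omega_{jk}=E\{h_k(X_j)Y^k\},\qquad L_j=\beta_j+\sum_{i\neq j}\gamma_{ij}X_i,\qquad d_j=\sum_i\gamma_{ij}^2 .
$$

**Proposition 1.** *Under Condition 1, $\omega_{jk}=E(L_j^k)$ whenever $h_k$ is defined. Hence $\omega_{j1}=\beta_j$, and for $k\ge2$ the $k$th cumulant formed from the moments $\omega_{j1},\dots,\omega_{jk}$ equals $\kappa_k\sum_i\gamma_{ij}^k$.*

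For normal covariates $\omega_{j2}=\mathrm{cov}(X_j^2,Y^2)/2$, so the case $k=2$ is Proposition 1 of Fan et al. (2016). The higher orders suggest how pairs might be found. Each variable reveals the magnitudes of its own interaction coefficients, and two variables that reveal the same magnitude are partners. This reasoning fails for discrete covariates such as genotypes, which have only finitely many $h_k$. It also fails for normal covariates, whose higher cumulants vanish. These two cases need different arguments.

Fix the law of $\mathbf x$. Call $\theta$ and $\theta'$ *marginally equivalent*, written $\theta'\sim\theta$, if for some intercepts and error laws they give the same distribution of $(X_j,Y)$ for every $j$. Primes denote quantities belonging to $\theta'$.

Ties among coefficients prevent identification: $X_1X_2+X_3X_4$ and $X_1X_3+X_2X_4$ are equivalent for every $\mu$. Let $\mathbb F$ be the countable field generated by the moments of $\mathbf x$, together with the support points of $\mu$ if these are finitely many. Call $\theta$ *generic* if its nonzero coefficients are algebraically independent over $\mathbb F$. For every pattern of nonzero coefficients, Lebesgue almost all values are generic. The competitor $\theta'$ is never assumed generic. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$.

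### 2.2 Nonnormal covariates

**Theorem 1.** *Assume Condition 1 with $\mu$ nonnormal and $\mathrm{var}(X_1^2)>0$, and let $\theta'\sim\theta$.*

*(a) If $\mu$ has infinite support and the numbers $|\gamma_{k\ell}|$, $(k,\ell)\in\mathcal I$, are distinct, then $\beta'=\beta$ and $|\gamma'_{k\ell}|=|\gamma_{k\ell}|$ for all $k,\ell$.*

*(b) Whatever the support of $\mu$, if $\theta$ is generic, then $\beta'=\beta$ and $\Gamma'=S\Gamma S$ for a sign matrix $S$.*

*In both cases $\mathcal I'=\mathcal I$.*

The matrix $S$ cannot be removed in general. If $\mu$ is symmetric and $\beta=0$, changing the sign of a covariate changes none of the bivariate distributions. For finite supports, the proof of (b) does not use equality of the covariate laws. It therefore covers independent standardized genotypes with different allele frequencies.

### 2.3 Normal covariates

Regard $\mathcal I$ as a graph on $\mathcal A$. Call a connected component *pure* if none of its variables has a main effect. On a bipartite component, $\Gamma$ has the form
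$$
\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad B=\sum_{k=1}^{\nu}\lambda_ku_kw_k^T ,
$$
where the sum is a singular value decomposition. For generic coefficients the $\lambda_k$ are distinct, by Lemma 2 below. The rank $\nu$ is the matching number, that is, the largest number of disjoint edges, because a minor of $B$ is nonzero exactly when its rows and columns can be matched. A *twin* of $B$ is a matrix $\sum_k\epsilon_k\lambda_ku_kw_k^T$ with each $\epsilon_k=\pm1$.

**Theorem 2.** *Let $\mathbf x\sim N(0,I_p)$ and let $\theta$ be generic.*

*(a) We have $\theta'\sim\theta$ if and only if $\beta'=\beta$ and $\Gamma'$ is obtained from $\Gamma$ by replacing the block $B$ of each pure bipartite component with a twin, and then changing the signs of some variables in pure components. Up to sign changes of variables, such a block has exactly $2^{\nu-1}$ twins, itself included.*

*(b) If $\theta'\sim\theta$, then $\mathcal I\subseteq\mathcal I'$. Equality holds for all $\theta'\sim\theta$ if and only if every pure bipartite component is a complete bipartite graph.*

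Thus one main effect or one odd cycle is enough to identify a whole component, however large. Otherwise the magnitudes of the coefficients may be ambiguous, but the true graph is still singled out.

**Corollary 1.** *Assume Condition 1. If $\mathrm{var}(X_1^2)>0$ and $\theta$ is generic, then $\mathcal I$ is the unique smallest interaction set among the models marginally equivalent to $\theta$. If $\mathrm{var}(X_1^2)=0$ and $\beta=0$, then each $X_j$ is independent of $Y$, and $\theta$ is equivalent to every relabeling of itself.*

The first assertion combines Theorems 1 and 2. For the second, $X_j=\pm1$, and $(\mathbf x,Y)$ has the same law as $(-\mathbf x,Y)$.

Correlation is usually an obstacle to marginal methods, but here it helps. Let $\Sigma=(\rho_{k\ell})$ be a known positive definite correlation matrix.

**Condition 2.** For every $(a,b)\in\mathcal I$, we have $\rho_{ab}\ne0$ and $|\rho_{ja}|\ne|\rho_{jb}|$ for all $j\in\mathcal A$.

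**Theorem 3.** *Let $\mathbf x\sim N(0,\Sigma)$, and let the errors in both models be normal with unspecified variances. If $\theta$ is generic and Condition 2 holds, then $\theta'\sim\theta$ implies $\theta'=\theta$.*

For almost every $\Sigma$, Condition 2 holds for all graphs at once.

## 3 Interaction recovery

### 3.1 A matching procedure

Suppose that $\mu$ is known and that, for each $j$, we have a sample $\mathcal D_j$ of $n$ i.i.d. copies of $(X_j,Y)$. The samples may come from the same subjects or from separate studies. Our upper bounds allow any dependence between them.

Let $\mu$ be nonnormal with infinite support. It has infinitely many nonzero cumulants of even order (Section A.2). Denote these orders by $2=k_1<k_2<\cdots$. Given a degree bound $\Delta$, put $K=k_\Delta$. For the uniform and Laplace laws, $K=2\Delta$.

**Condition 3.** There are at most $s$ interactions, where $s\ge1$, and each variable appears in at most $\Delta$ of them. The numbers $|\gamma_{k\ell}|$, $(k,\ell)\in\mathcal I$, differ from zero and from each other by at least $\tau\in(0,1]$. Moreover, $E(Y^{4K})\le C_0$.

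Since $\gamma_{k\ell}^2\le\mathrm{var}(Y)$, all interaction coefficients are bounded by $R=C_0^{1/(4K)}$. We estimate $\omega_{jk}$ by the median of the averages of $h_k(X_j)Y^k$ over $b$ disjoint blocks of $\mathcal D_j$, each of size $\lfloor n/b\rfloor$ (see Lugosi and Mendelson, 2019). For an error level $\alpha\in(0,1/2]$, the procedure has three steps.

1. *Screening.* With $b=\lceil8\log(4p/\alpha)\rceil$, set $\widehat{\mathcal A}=\{j:\widehat\omega_{j2}-\widehat\omega_{j1}^2\ge\tau^2/2\}$.

2. *Magnitudes.* For $j\in\widehat{\mathcal A}$, estimate $\omega_{j1},\dots,\omega_{jK}$ with $b=\lceil8\log(2K|\widehat{\mathcal A}|/\alpha)\rceil$. Let $\widehat q_{jr}$ be the resulting cumulant of order $k_r$, divided by $\kappa_{k_r}$. Let $\widehat a_j$ minimize $\max_{r\le\Delta}|\sum_ia_i^{k_r}-\widehat q_{jr}|$ over $R\ge a_1\ge\dots\ge a_\Delta\ge0$.

3. *Matching.* For $k<\ell$ in $\widehat{\mathcal A}$, put $(k,\ell)$ in $\widehat{\mathcal I}$ if some entry of $\widehat a_k$ exceeds $\tau/2$ and lies within $\tau/2$ of an entry of $\widehat a_\ell$.

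Step 1 takes $O(np)$ operations, and the other steps involve only the retained variables. No product of two different covariates is ever formed.

### 3.2 Optimal sample size

In the next theorem, the constants $C,c>0$ depend only on $\mu$, $\Delta$ and $C_0$.

**Theorem 4.** *Assume Condition 1 with $\mu$ nonnormal and of infinite support.*

*(a) Under Condition 3, $P(\widehat{\mathcal I}=\mathcal I)\ge1-\alpha$ whenever*
$$
n\ge C\{\tau^{-4}\log(p/\alpha)+\tau^{-2K}\log(s/\alpha)\}.
$$

*(b) Suppose also that $\mu$ is symmetric, $\varepsilon\sim N(0,1)$, $C_0>E(\varepsilon^{4K})$, $s\ge2\Delta$, $p\ge\max(17,2\Delta+2)$ and $\tau\le c$. Then there are two models satisfying Condition 3 that have different interaction sets but the same $E(Y^k\mid X_j)$ for all $j$ and all $k<K$. Moreover, if the samples $\mathcal D_j$ are independent and*
$$
n\le c\,(\tau^{-4}\log p+\tau^{-2K}),
$$
*then every estimator of $\mathcal I$ errs with probability at least $1/4$ under some model satisfying Condition 3.*

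For symmetric laws, $Y^K$ is therefore exactly the power needed. For fixed $s$ and separate samples, the minimax sample size has order
$$
\tau^{-4}\log p+\tau^{-2K}.
$$
The first term is the cost of finding the variables and the second is the cost of pairing them. The second does not involve $p$, so in high enough dimension pairing costs no more than screening. For example, if $\tau^2=n^{-\xi}$ with $\xi<1/K$ and $s$ is polynomial in $n$, the procedure is consistent for $\log p=o(n^{1-2\xi})$.

For normal and discrete covariates we have a consistency result without explicit rates.

**Proposition 2.** *Assume Condition 1 with at least three support points. Fix the error law and a generic $\theta$ with finitely many nonzero coefficients, and let $n\to\infty$ with $\log p=o(n)$. There is an estimator, using only $\mu$ and statistics computed from each $\mathcal D_j$ separately, that equals $\mathcal I$ with probability tending to one.*

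## 4 Examples

**Example 1** (A path and its twin). Let $\mathbf x\sim N(0,I_4)$ and consider
$$
15X_1X_3+35X_1X_4+20X_2X_4,\qquad 9X_1X_3+37X_1X_4+12X_2X_3+16X_2X_4 .
$$
Both have
$$
BB^T=\begin{pmatrix}1450&700\\700&400\end{pmatrix},\qquad B^TB=\begin{pmatrix}225&525\\525&1625\end{pmatrix}.
$$
Hence $\Gamma^k$ and $\Gamma'^k$ have equal diagonals for all $k$, and the models are equivalent by (A.2) below. Under uniform covariates, $\omega_{14}$ separates them.

**Example 2** (Two stars). Consider $X_1(X_3+8X_4)+X_2(4X_5+7X_6)$, and the model obtained by exchanging $X_1$ and $X_2$. Since $1+8^2=4^2+7^2$, they are equivalent for independent normal covariates. So among laws with infinite support, the normal law is the only one for which distinct magnitudes do not suffice.

**Example 3** (Autoregressive design). The four simulation models of Fan et al. (2016) have $\mathcal I=\{(1,5)\}$ or $\{(1,5),(10,15)\}$. With their correlation $\rho_{k\ell}=0.5^{|k-\ell|}$, both sets satisfy Condition 2. Theorem 3 thus applies to almost all coefficients on each of the four patterns.

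## 5 Discussion

The bivariate distributions used for screening generically contain the entire interaction graph. The marginal utility of IP is the second-order member of a family of statistics that extracts it.

The results have limits. The joint law of the covariates must be pinned down, here by independence or by a known normal law. The lower bound concerns separate samples, and joint observations can be much more efficient when they are available. Our sharp rate covers symmetric nonnormal laws with infinite support and fixed sparsity. For normal covariates we have obtained neither a rate nor an efficient way to compute the sparsest compatible model.

## Appendix A: Proofs of the propositions and theorems

For a polynomial $g$, define the formal power series
$$
\Psi_j(g;t)=\frac{E\{g(X_j)e^{tY}\}}{E(e^{tY})}=\frac{E\{g(X_j)e^{tf_\theta}\}}{E(e^{tf_\theta})}.
$$
The intercept and the error cancel by independence. The coefficient of $t^k/k!$ is the joint cumulant of $g(X_j)$ and $k$ copies of $f_\theta$, which is a polynomial in $\theta$. Write $\theta'\approx\theta$ if all these series agree. Clearly $\theta'\sim\theta$ implies $\theta'\approx\theta$. The conclusions of Theorems 1 and 2 about $\theta'$ will be derived from $\theta'\approx\theta$ alone.

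### A.1. Proof of Proposition 1

Write $Y=X_jL_j+W_j$, where $(L_j,W_j)$ is independent of $X_j$. By the binomial theorem and orthogonality, $E\{h_k(X_j)Y^m\}$ is zero for $m<k$ and equals $E(L_j^k)$ for $m=k$. The remaining assertions follow from additivity of cumulants. Note also that $\omega_{jk}$ is the coefficient of $t^k/k!$ in $\Psi_j(h_k;t)$. ∎

### A.2. Proof of Theorem 1

**Step 1: infinite support.** We use two classical theorems (Lukacs, 1970). By Marcinkiewicz's theorem, a characteristic function that is the exponential of a polynomial is normal. By Cramér's theorem, independent summands of a normal variable are normal.

Suppose only finitely many even cumulants of $\mu$ are nonzero. The moment series of $X_1-X_2$ is then the exponential of a polynomial and converges everywhere. Hence $X_1-X_2$ is normal, and so is $X_1$, a contradiction.

By Proposition 1, $\beta'=\beta$, and $\sum_i|\gamma'_{ij}|^k=\sum_i|\gamma_{ij}|^k$ for all $j$ and infinitely many $k$. By Lemma 1, the $j$th rows of $\Gamma$ and $\Gamma'$ have the same multiset of absolute values.

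For $(a,b)\in\mathcal I$, the value $|\gamma_{ab}|$ occurs only in rows $a$ and $b$. It must occur as some $|\gamma'_{ai}|$ with $i\ne a$. It then occurs in row $i$, so $i=b$. This accounts for all nonzero entries of $\Gamma'$ and proves (a).

**Step 2: finite support.** We prove the same conclusion for generic $\theta$. Let $\widetilde{\mathbf x}$ be an independent copy of $\mathbf x$, and put $W_{\eta,\eta'}=f_\eta(\mathbf x)+f_{\eta'}(\widetilde{\mathbf x})$. Cross-multiplying the series $\Psi_j$ shows that $\eta'\approx\eta$ if and only if
$$
E\{g(X_j)-g(\widetilde X_j)\mid W_{\eta,\eta'}\}=0\quad\text{for all }j,g. \tag{A.1}
$$

Let $V$ be the space of parameters that vanish wherever $\theta$ does. Let $\mathcal W$ be the set of pairs $(\eta,\eta')$ with $\eta\in V$ for which $W_{\eta,\eta'}$ is a function of $W_{\theta,\theta'}$. This is a linear space defined by equations over $\mathbb F$. All its members satisfy (A.1), by iterated conditioning. Its projection to $V$ is defined over $\mathbb F$ and contains the generic point $\theta$, so the projection is all of $V$.

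Take $g$ to be the indicator of a support point $z$, and take logarithms in $\Psi_j$. This shows that if $\eta'\approx\eta$, the conditional cumulants of $f_\eta$ and $f_{\eta'}$ given $X_j=z$ differ by constants free of $z$. For any parameter,
$$
E(f\mid X_j=z)=\beta_jz,\qquad \mathrm{var}(f\mid X_j=z)=d_jz^2+2(\Gamma\beta)_jz+\text{const}.
$$
Thus $\eta$ and $\eta'$ have the same main effects. Since $z^2$ is not constant on the support, we obtain the following, with primes now referring to $\eta'$.

- If $f_\eta=0$, then all $d_j'=0$, so $f_{\eta'}=0$.
- If $f_\eta=X_aX_b$, then $d'_a=d'_b=1$ and all other $d'_j=0$, so $f_{\eta'}=\pm X_aX_b$.
- If $f_\eta=X_a$, then $(\Gamma'\beta')_a=\gamma'_{aa}=0$, so $d'_a=0$. Then $\Gamma'\beta'=0$, all $d_j'=0$, and $f_{\eta'}=X_a$.

The first fact makes $\mathcal W$ the graph of a linear map on $V$, and the other two give its values on a basis. Evaluating it at $\theta$ yields $\beta'=\beta$ and $\gamma'_{k\ell}=\pm\gamma_{k\ell}$.

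**Step 3: signs.** Let $\theta$ be generic, and write $\gamma'_e=s_e\gamma_e$ for $e\in\mathcal I$. Take a cycle $Z$ of length $k$ through a vertex $j$. Let $Q(\theta)$ be the joint cumulant of $X_j^2$ and $k$ copies of $f_\theta$. By genericity, $Q(\beta,(\gamma_e))=Q(\beta,(s_e\gamma_e))$ is a polynomial identity in the nonzero coefficients.

The coefficient of $\prod_{e\in Z}\gamma_e$ in $Q$ is $k!$ times the joint cumulant of $X_j^2$ and the products $X_aX_b$, $(a,b)\in Z$. Every nonempty proper set of edges of $Z$ has a vertex of degree one other than $j$. The product over such a set has mean zero, with or without the factor $X_j^2$. The moment–cumulant formula therefore gives the coefficient $k!\,\mathrm{var}(X_j^2)\neq0$.

Hence $\prod_{e\in Z}s_e=1$ for every cycle. Assigning vertex signs along a spanning forest gives $s_{ab}=s_as_b$ on every edge, which proves (b). ∎

### A.3. Proof of Theorem 2

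For $\mathbf x\sim N(0,\Sigma)$ and small $t$, put $M(t)=(\Sigma^{-1}-t\Gamma)^{-1}$. Gaussian integration gives
$$
E(e^{uX_j+tf_\theta})=\det(I-t\Sigma\Gamma)^{-1/2}\exp\{\tfrac12(ue_j+t\beta)^TM(t)(ue_j+t\beta)\}. \tag{A.2}
$$
In particular, $\Psi_j(x;t)$ and $\Psi_j(x^2;t)$ determine $\{M(t)\beta\}_j$ and $M(t)_{jj}$.

**Step 1: spectral data.** Let $\Sigma=I$. Then $M(t)=\sum_\lambda P_\lambda/(1-t\lambda)$, where $P_\lambda$ are the spectral projections of $\Gamma$. So $\theta'\approx\theta$ implies
$$
\mathrm{diag}\,P'_\lambda=\mathrm{diag}\,P_\lambda,\qquad P'_\lambda\beta'=P_\lambda\beta\qquad\text{for all }\lambda .
$$
Summing the second identity gives $\beta'=\beta$. Taking traces in the first shows that the spectra agree, with multiplicities.

By Lemma 2, each nonzero eigenvalue $\lambda_k$ is simple, and the support of its unit eigenvector $v_k$ is exactly one component. Therefore
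$$
\Gamma'=\sum_k\lambda_k(S_kv_k)(S_kv_k)^T
$$
for sign matrices $S_k$ such that the vectors $S_kv_k$ are orthonormal. We may treat the components separately.

**Step 2: part (a).** If a component contains a main effect, then $v_k^T\beta\ne0$, because $v_k$ is algebraic over $\mathbb Q(\Gamma)$ and has no zero on the component. The identity $P'_{\lambda_k}\beta=P_{\lambda_k}\beta$ gives $S_kv_k=\pm v_k$, so the block is unchanged.

On a pure nonbipartite component, Lemma 5 shows that the $S_k$ agree up to sign. The block becomes $S\Gamma S$.

On a pure bipartite component, the eigenvectors for $\pm\lambda_k$ are $v_{\pm k}=(u_k^T,\pm w_k^T)^T/\sqrt2$. By Lemma 5, after a common sign change of the variables each new eigenvector $v_k'$ is $\pm v_k$ or $\pm v_{-k}$. Orthogonality forces the pair $v_k,v_{-k}$ to be either kept or exchanged. An exchange reverses the sign of $\lambda_ku_kw_k^T$, so the new block is a twin.

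Conversely, the listed operations preserve the spectrum, the diagonal of $M(t)$, and $M(t)\beta$. By (A.2) they preserve the law of each $(X_j,f_\theta)$, so $\theta'\sim\theta$.

To count twins, suppose $S_LB_\epsilon S_R=B_{\epsilon'}$ for sign matrices $S_L,S_R$. Then $S_L$ commutes with $BB^T$, so $S_Lu_1=\pm u_1$. As $u_1$ has no zero entry, $S_L=\pm I$. Likewise $S_R=\pm I$, so $\epsilon'=\pm\epsilon$. This gives $2^{\nu-1}$ classes.

**Step 3: part (b).** Let $(a,b)$ be an edge of a bipartite component. The corresponding entry of a twin is
$$
\sum_{\lambda\neq0}\epsilon(\lambda)\,\lambda\,(P_\lambda)_{ab},\qquad \epsilon(-\lambda)=\epsilon(\lambda)\in\{\pm1\}.
$$
Suppose it vanishes. For any generic $\Gamma^*$ on this component, the isomorphism $\mathbb Q(\Gamma)\to\mathbb Q(\Gamma^*)$ extends to the algebraic closures. So a sum of the same form vanishes for $\Gamma^*$.

Let $\Gamma^*\to e_ae_b^T+e_be_a^T$. Two opposite eigenvalues tend to $\pm1$, and for each of them $\lambda(P_\lambda)_{ab}\to1/2$. All other terms tend to zero. The absolute value of the sum tends to one, a contradiction. Hence $\mathcal I\subseteq\mathcal I'$.

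A twin has the same bipartition, so it adds no edge to a complete bipartite component. If the component is not complete, the twin $B-2\lambda_1u_1w_1^T$ is nonzero wherever $B$ is zero, by Lemma 2. ∎

### A.4. Proof of Theorem 3

Since $\mathrm{cov}(\mathbf x,Y)=\Sigma\beta$, we have $\beta'=\beta$. By (A.2) and normality of the error, $E(e^{tY})$ equals $\det(I-t\Sigma\Gamma)^{-1/2}$ times the exponential of a rational function. The residues of its logarithmic derivative determine the nonzero eigenvalues $\lambda_k$ of $\Sigma\Gamma$, with multiplicities.

Choose corresponding eigenvectors $v_k$ that are orthonormal for the inner product $\Omega=\Sigma^{-1}$. Then
$$
M(t)=\Sigma+\sum_k\frac{t\lambda_k}{1-t\lambda_k}v_kv_k^T,\qquad \Sigma\Gamma\Sigma=\sum_k\lambda_kv_kv_k^T. \tag{A.3}
$$

**Step 1: simple eigenvalues.** For $g\in\mathbb R^{\mathcal I}$, let $\Gamma(g)$ be the matrix with edge weights $g$. Factor $\det\{I-\Sigma\Gamma(g)\}$ into irreducible polynomials $Q_i\in\mathbb F[g]$ with $Q_i(0)=1$. Then
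$$
Q_i(tg)=\prod_{\lambda\in\Lambda_i(g)}(1-t\lambda),
$$
where the multisets $\Lambda_i(g)$ partition the nonzero eigenvalues, all of which are real.

By Newton's identities, $\sum_{\lambda\in\Lambda_i(g)}\lambda^2$ is a quadratic form in $g$. It is nonnegative and not identically zero. So it is positive at the coordinate vector $g^{ab}$ of some edge $(a,b)$. At $g^{ab}$ the only nonzero eigenvalues are $\rho_{ab}\pm1$. Both are simple, with eigenvectors
$$
v_\pm=\Sigma(e_a\pm e_b)/(2\pm2\rho_{ab})^{1/2}.
$$
Hence no factor $Q_i$ is repeated.

Let $\gamma$ be the vector of true edge weights. By Gauss's lemma and genericity, the monic polynomials $z^{\deg Q_i}Q_i(\gamma/z)$ are distinct and irreducible over $\mathbb F(\gamma)$. So the $\lambda_k$ are simple. By (A.3), $v'_k=S_kv_k$ for sign matrices $S_k$, and these vectors are $\Omega$-orthonormal.

**Step 2: passage to one edge.** Fix $k$. Choose $i$ with $\lambda_k\in\Lambda_i(\gamma)$, and choose $(a,b)$ for $Q_i$ as above. Take generic $\gamma^*\to g^{ab}$ and $\lambda^*\in\Lambda_i(\gamma^*)$ with a nonzero limit.

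By irreducibility, some $\mathbb F$-isomorphism between the algebraic closures of $\mathbb F(\gamma)$ and $\mathbb F(\gamma^*)$ sends $\gamma$ to $\gamma^*$ and $\lambda_k$ to $\lambda^*$. It sends each $v_l$ to a normalized eigenvector $v_l^*$, which is real because its eigenvalue is real and simple. So the vectors $S_lv_l^*$ are $\Omega$-orthonormal. Passing to a subsequence and to the limit, we obtain sign matrices $S_+,S_-$, one of which is $S_k$, such that $S_+v_+$ and $S_-v_-$ are $\Omega$-orthonormal.

**Step 3: signs.** Put $V=(v_+,v_-)$ and $V'=(S_+v_+,S_-v_-)$. The matrix $\Sigma-V'V'^T$ is positive semidefinite, and its diagonal entries $a$ and $b$ vanish. So its columns $a$ and $b$ vanish. The same holds for $V$. The $(a,b)$ entry gives
$$
\rho_{ab}=\epsilon_+\frac{1+\rho_{ab}}2-\epsilon_-\frac{1-\rho_{ab}}2,\qquad \epsilon_\pm=(S_\pm)_{aa}(S_\pm)_{bb}.
$$
Since $0<|\rho_{ab}|<1$, this forces $\epsilon_+=\epsilon_-=1$.

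After changing the signs of columns, rows $a,b$ of $V'$ and of $V$ thus form the same invertible matrix $N$. Then $V'N^T=\Sigma(e_a,e_b)=VN^T$, so $V'=V$. By Condition 2, $v_\pm$ have no zero on $\mathcal A$. Hence $S_k$ is constant on $\mathcal A$, say equal to one.

Finally, $\Omega v_k=\Gamma v_k/\lambda_k$ is supported on $\mathcal A$, so $v_k'^T\Omega v_k=1$. Both vectors have unit norm, so $v'_k=v_k$. As $k$ was arbitrary, (A.3) gives $\Gamma'=\Gamma$. ∎

### A.5. Proof of part (a) of Theorem 4

By the Cauchy–Schwarz inequality, the variables $h_k(X_j)Y^k$, $k\le K$, have uniformly bounded second moments. By Chebyshev's inequality, each block average is within $C(b/n)^{1/2}$ of $\omega_{jk}$ with probability at least $3/4$. Hoeffding's inequality then gives
$$
P\{|\widehat\omega_{jk}-\omega_{jk}|>C(b/n)^{1/2}\}\le e^{-b/8}. \tag{A.4}
$$

The quantity $\omega_{j2}-\omega_{j1}^2=d_j$ is zero outside $\mathcal A$ and at least $\tau^2$ on $\mathcal A$. A union bound gives $\widehat{\mathcal A}=\mathcal A$ with probability at least $1-\alpha/2$.

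On that event, the second step uses a nonrandom number of blocks. Cumulants are polynomials in moments, and $|\mathcal A|\le2s$. So outside a further event of probability at most $\alpha/2$,
$$
\Big|\widehat q_{jr}-\sum_i|\gamma_{ij}|^{k_r}\Big|\le\delta:=C\{\log(s/\alpha)/n\}^{1/2}\qquad(j\in\mathcal A,\ r\le\Delta).
$$

Let $a_j$ list the $\Delta$ largest values of $|\gamma_{ij}|$ in decreasing order. It is feasible in the minimization, so the power sums of $\widehat a_j$ and $a_j$ differ by at most $2\delta$. By Lemma 1 and the assumed sample size, $\|\widehat a_j-a_j\|_\infty<\tau/4$.

An estimate therefore exceeds $\tau/2$ exactly when its target is nonzero. Two estimates are within $\tau/2$ exactly when their targets coincide. Each nonzero magnitude belongs to one edge only, so $\widehat{\mathcal I}=\mathcal I$. ∎

### A.6. Proof of part (b) of Theorem 4

It suffices to treat the two terms of the bound separately. All models below satisfy Condition 3 when $\tau$ is small.

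**Step 1: the term $\tau^{-4}\log p$.** For $2\le j\le p$, let $\mathbb P_j$ be the law of the data under $Y=\tau X_1X_j+\varepsilon$. The laws of $Y$ and of $\mathcal D_1$ do not depend on $j$. Let $\mathbb P_0$ keep these laws and make the covariate independent of the response in every other sample. Then $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)=nI(X_j;Y)$, where $I$ is mutual information.

Given $X_j$ and $|X_1|$, the response is an equal mixture of $N(\pm v,1)$ with $v=\tau|X_1X_j|$. The chi-square divergence of this mixture from $N(0,1)$ is $\cosh(v^2)-1$. By convexity,
$$
I(X_j;Y)\le E\,\mathrm{KL}\{\mathcal L(Y\mid X_j)\,\|\,N(0,1)\}\le E\log\cosh(v^2)\le\tau^4(EX_1^4)^2/2 .
$$
Fano's inequality bounds the maximal error below by $1-(Cn\tau^4+\log2)/\log(p-1)$. This is at least $1/4$ if $n\le c\tau^{-4}\log p$.

**Step 2: two stars.** Consider the map $a\mapsto(\sum_{i\le\Delta}a_i^{k_r})_{r<\Delta}$ at $a=(1,\dots,\Delta)$. By Descartes' rule of signs, all maximal minors of its Jacobian are nonzero. Its level set is therefore locally a curve whose tangent has no zero coordinate. This also holds for $\Delta=1$, when there are no equations.

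Choose a nearby point $b$ on this curve, so that the $2\Delta$ entries of $a$ and $b$ are positive and distinct. Rescale both so that the entries differ from zero and from each other by at least one. Put
$$
A_1=\sum_ia_iX_{2+i},\quad A_2=\sum_ib_iX_{2+\Delta+i},\quad U=X_1A_1+X_2A_2,\quad U'=X_1A_2+X_2A_1 .
$$
We compare the responses $\tau U+\varepsilon$ and $\tau U'+\varepsilon$. They differ by exchanging $X_1$ and $X_2$, so their bivariate laws agree for $j\ge3$.

The cumulants of $A_1$ and $A_2$ agree below order $K$: the odd ones vanish, and the nonzero even ones have been matched. Hence $U$ and $U'$ have the same conditional moments of order below $K$ given $X_1$, and likewise given $X_2$. This proves the first assertion.

**Step 3: the term $\tau^{-2K}$.** We use moment matching, as in lower bounds for normal mixtures (Wu and Yang, 2020). Let $V=\tau U\,1\{|\tau U|\le1\}$, and define $V'$ likewise. The truncation alters an observation with probability at most $C\tau^{2K}$.

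Given $X_1$, corresponding moments of $V$ and $V'$ of every order differ by at most
$$
\delta=\tau^KE(|U|^K+|U'|^K\mid X_1).
$$
For orders below $K$, this follows from Step 2 by bounding the discarded tails. For the other orders, it follows from $|V|,|V'|\le1$.

Let $\varphi$ be the standard normal density. The conditional density of $V+\varepsilon$ is $g(y)=\varphi(y)E(e^{yV-V^2/2}\mid X_1)$. Expanding in powers of $V$ gives $|g-g'|\le\delta\varphi e^{|y|+1/2}$, while $g\ge\varphi e^{-|y|-1/2}$. Therefore
$$
\int(\sqrt g-\sqrt{g'})^2\le\int\frac{(g-g')^2}{g}\le C\delta^2,\qquad E(\delta^2)\le C\tau^{2K}.
$$
The same holds given $X_2$.

By subadditivity of squared Hellinger distance, the total variation distance between the two laws of the data is at most $Cn\tau^{2K}+C(n\tau^{2K})^{1/2}$. This is at most $1/2$ if $n\le c\tau^{-2K}$. One of the two error probabilities is then at least $1/4$. ∎

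### A.7. Proof of Proposition 2

Let $t_n=\{\log(np)/n\}^{1/4}$, and let $\mathcal M$ be the set of variables appearing in $f_\theta$. The utility $\omega_{j2}=\beta_j^2+d_j$ is positive exactly on $\mathcal M$. By (A.4) with $b=\lceil8\log(np)\rceil$, thresholding $\widehat\omega_{j2}$ at $t_n$ returns $\mathcal M$ with probability tending to one.

Now consider parameters $\eta$ on the retained variables. By Hilbert's basis theorem, there is a finite vector $Q$ of coefficients of the series $\Psi_j(x^m;t)$ such that $Q(\eta)=Q(\eta')$ implies $\eta'\approx\eta$. Append the $\omega_{j2}$ to $Q$. Then $Q$ is a proper map, so it sends closed sets to closed sets. Each coordinate of $Q(\theta)$ is a polynomial in the moments of one pair $(X_j,Y)$. Its empirical version therefore satisfies $\widehat Q-Q(\theta)=O_P(n^{-1/2})$.

Among the $\eta$ with $\|Q(\eta)-\widehat Q\|\le t_n$, choose one with the fewest interactions. By the proofs of Theorems 1 and 2, $Q(\theta)$ lies outside the closed set of values $Q(\eta)$ for which $\eta$ omits a pair of $\mathcal I$. So with probability tending to one, $\theta$ is feasible and every feasible $\eta$ contains all pairs of $\mathcal I$. The chosen interaction set is then $\mathcal I$. ∎

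## Appendix B: Technical lemmas and their proofs

**Lemma 1.** *Fix positive integers $k_1<\dots<k_\Delta=K$ and $R>0$. There is a constant $C$ such that all nonincreasing $a,b\in[0,R]^\Delta$ satisfy*
$$
\|a-b\|_\infty^K\le C\max_{r\le\Delta}\Big|\sum_i(a_i^{k_r}-b_i^{k_r})\Big| .
$$

**Proof.** Assume $a\ne b$, and let $H(t)=\#\{i:a_i>t\}-\#\{i:b_i>t\}$. Then
$$
\sum_i(a_i^k-b_i^k)=k\int_0^Rt^{k-1}H(t)\,dt.
$$
We have $H\ge1$ on each $[b_i,a_i)$, $H\le-1$ on each $[a_i,b_i)$, and $H=0$ elsewhere. At most $\Delta$ of these intervals are nonempty. So there are $0<t_1<\dots<t_q$, with $q<\Delta$, such that $H(t)\prod_i(t-t_i)$ does not change sign.

Choose $P(t)=\sum_{r\le q+1}c_rt^{k_r-1}$ vanishing at these points, with $\sum_r|c_r|=1$. By Descartes' rule they are its only positive zeros, and they are simple. Thus $|\int PH|=\int|PH|\ge\int_J|P|$ for an interval $J$ of length $\epsilon=\|a-b\|_\infty$.

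Rescaling $J$ to $[0,1]$ and using equivalence of norms on polynomials of degree below $K$ gives $1=\sum_r|c_r|\le C\epsilon^{-K}\int_J|P|$. Finally, $|\int PH|$ is at most the maximum in the statement. ∎

In the remaining lemmas, a *generic matrix on a graph* is a real symmetric matrix with zero diagonal, supported on the edges, whose edge weights are algebraically independent over $\mathbb Q$. Poignard et al. (2018) prove an analogue of the next lemma for Laplacians.

**Lemma 2.** *Every nonzero eigenvalue of a generic matrix is simple, and the support of its eigenvector is exactly one connected component.*

**Proof.** Two components cannot share an eigenvalue $\lambda\ne0$. Such a $\lambda$ is algebraic over the weights of the first, and the characteristic equation of the second would be a polynomial relation with nonzero constant term among its weights.

It remains to show that on a connected graph an eigenvector $v$ with $\lambda\neq0$ has no zero entry. Simplicity then follows, since a larger eigenspace would contain an eigenvector with a zero entry.

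We use induction on the number of vertices, the case of one vertex being vacuous. Suppose the support $U$ of $v$ is proper. Then $v_U$ is an eigenvector of $\Gamma_{UU}$. By the first paragraph, $U$ induces a connected graph. By induction, $\lambda$ is simple for $\Gamma_{UU}$, so $v_U$ can be scaled to be algebraic over $\mathbb Q(\Gamma_{UU})$. Choose $j\notin U$ adjacent to $U$. The equation $\sum_{i\in U}\gamma_{ij}v_i=0$ contradicts algebraic independence. ∎

The next lemma uses the Doob transform as a change of coordinates.

**Lemma 3.** *Let $\Gamma$ be generic on a connected graph, with eigenvalue $\lambda\ne0$ and unit eigenvector $v$.*

*(a) The numbers $c_{ij}=\gamma_{ij}v_iv_j$, one for each edge, are algebraically independent over $\mathbb Q$, and $\Gamma$ is algebraic over $\mathbb Q(c)$.*

*(b) Let $\Gamma^*$ be generic on the same graph, with eigenvalue $\lambda^*\neq0$. There is a bijection between the nonzero eigenvalues of $\Gamma$ and $\Gamma^*$ that sends $\lambda$ to $\lambda^*$ and has the following property. For corresponding eigenvectors and every sign matrix $D$, $w_1^TDw_2=0$ if and only if $w_1^{*T}Dw_2^*=0$.*

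**Proof.** Put $\pi_i=\sum_jc_{ij}=\lambda v_i^2$. Then
$$
\lambda=\sum_i\pi_i,\qquad v_i^2=\pi_i/\lambda,\qquad \gamma_{ij}=c_{ij}/(v_iv_j).
$$
So $\Gamma$ is algebraic over $\mathbb Q(c)$, and comparing transcendence degrees gives (a).

Extend $c\mapsto c^*$ to an isomorphism of algebraic closures. By the display, it sends $\lambda$ to $\lambda^*$, $v$ to $Sv^*$, and $\Gamma$ to $S\Gamma^*S$, for a sign matrix $S$. It therefore maps the nonzero eigenvalues bijectively and sends each of their unit eigenvectors $w$ to $\pm Sw^*$. Since $SDS=D$, part (b) follows. ∎

For a connected bipartite graph, let $\chi$ be the sign matrix equal to $1$ on one side and $-1$ on the other.

**Lemma 4.** *Let $\Gamma$ be generic on a tree, and let $v,w$ be unit eigenvectors with distinct nonzero eigenvalues $\lambda,\lambda'$. If $D$ is a sign matrix and $v^TDw=0$, then $D\in\{\pm I,\pm\chi\}$.*

**Proof.** With $c$ and $\pi$ as in Lemma 3, put $C=(c_{ij})$, $\Pi=\mathrm{diag}(\pi)$, $r_i=w_i/v_i$ and $\eta=\lambda'/\lambda$. The symmetric matrix
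$$
A=C-\eta\Pi=\mathrm{diag}(v)(\Gamma-\lambda'I)\,\mathrm{diag}(v)
$$
has kernel spanned by $r$. Let $d$ be the diagonal of $D$. The hypothesis says that $d^T\Pi r=0$, so $\Pi d=Ah$ for some $h$. Since $r^T\Pi r=\lambda\ne0$, we may take $h^T\Pi r=0$.

Fix an edge $(i,j)$. By Lemma 3(a), the derivation $\partial/\partial c_{ij}$ is defined on $\mathbb Q(c)$ and extends to its algebraic closure. Denote it by a dot. Differentiating $Ar=0$ gives
$$
A\dot r=-(\dot C-\eta\dot\Pi)r+\dot\eta\,\Pi r.
$$
Differentiating $d^T\Pi r=0$ then gives
$$
0=d^T\dot\Pi r+h^TA\dot r=d^T\dot\Pi r-h^T(\dot C-\eta\dot\Pi)r .
$$
Here $\dot C=e_ie_j^T+e_je_i^T$ and $\dot\Pi=e_ie_i^T+e_je_j^T$. With $g=d+\eta h$, the last identity reads
$$
r_i(g_i-h_j)+r_j(g_j-h_i)=0 .
$$

Thus $\phi_{ij}=c_{ij}r_i(g_i-h_j)$ is antisymmetric. Also, $Ah=\Pi d$ means $Ch=\Pi g$, so $\sum_j\phi_{ij}=0$ for every $i$. Hence $\phi$ is a circulation. On a tree it must vanish, as one sees by removing leaves.

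Since $c_{ij}r_i\ne0$, we get $g_i=h_j$ for all adjacent $i,j$. By connectedness, $h$ and $g$ are constant on each side of the tree. So is $d=g-\eta h$. ∎

**Lemma 5.** *Let $\Gamma$ be generic on a connected graph $G$, with unit eigenvectors $v_1,\dots,v_m$ for its nonzero eigenvalues. Suppose $S_1v_1,\dots,S_mv_m$ are orthogonal for sign matrices $S_k$. Then every $S_kS_l$ lies in $\{\pm I,\pm\chi\}$ if $G$ is bipartite, and in $\{\pm I\}$ otherwise.*

**Proof.** Let $\nu$ be the matching number of $G$. The matrix $\Gamma$ has a nonzero principal minor of order $m$. A nonzero term of this minor is a permutation without fixed points whose cycles follow edges. A cycle of length $\ell\ge2$ contains at least $\ell/3$ disjoint edges, so $m\le3\nu$.

Let $T$ be a spanning tree containing a maximum matching, with side matrix $\chi_T$. Put $\mathcal G_T=\{\pm I,\pm\chi_T\}$. Call two nonzero eigenvalues *linked* if their eigenvectors satisfy $v^TDw\ne0$ for every sign matrix $D\notin\mathcal G_T$.

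A generic matrix on $T$ has $2\nu$ simple nonzero eigenvalues, which are pairwise linked by Lemma 4. By continuity, a nearby generic matrix on $G$ also has $2\nu$ pairwise linked eigenvalues. By Lemma 3(b), every nonzero eigenvalue of $\Gamma$ therefore lies in a set of $2\nu$ pairwise linked eigenvalues. Any two such sets intersect, because $m<4\nu$.

For linked eigenvalues, orthogonality gives $S_kS_l\in\mathcal G_T$. Since $\mathcal G_T$ is a group, the same holds for all $k,l$. This proves the bipartite case.

If $G$ is not bipartite, some edge joins two vertices on the same side of $T$. The path between them in $T$ has at least two edges, so one of its edges is outside the matching. Exchanging that edge for the new one gives a spanning tree $T'$ that contains the matching and has $\chi_{T'}\ne\pm\chi_T$. Hence $S_kS_l\in\mathcal G_T\cap\mathcal G_{T'}=\{\pm I\}$. ∎
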